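\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\So}{\mathsf{H}}
\newcommand{\hh}{\mathfrak{h}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bz}{\mathbf{z}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Sharp Accuracy--Gap Laws for Spin-Free Sum-of-Squares Energy Bounds in Arbitrary Orbital Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The optimized spin-free sum-of-squares (SOS) bound of an electronic
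Hamiltonian depends on the orbital basis, and its distance from the
ground-state energy controls the cost of spectral amplification. We
determine how small the choice of basis can make this SOS gap. For a fixed
molecule, among all bases whose full configuration interaction error is at
most $\eps$, the smallest gap is $(C_{\rm F}+o(1))\eps^{-2/3}$. With an
optimal particle-number shift it is $(C_\eta+o(1))\eps^{-1/3}$. Both
constants are determined by the on-top pair density $n$ of the ground state,
and are positive unless $n$ vanishes identically. For $\eta$ electrons,
$C_\eta=(2\eta/\pi)(\frac13\int n)^{1/3}$, while $C_{\rm F}$ is the value of
a convex electrostatic problem. The proofs use the spectral-box formulation
of Bao, Wu, Ge, and Ye, and make no structural assumption on the orbitals.
We identify the spatial resolution of every asymptotically optimal sequence
of bases. We also show that, when the constants are positive, spin-free
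spectral amplification has effective normalization at least of order
$\eps^{-1/2}$ in every basis of accuracy $\eps$.
\end{abstract}

\section{Introduction}
An SOS certificate for a molecule is computed after a finite orbital space
$V$ has been selected. It is an identity
\begin{equation}
 H_V-E_{\rm c}I=\sum_\alpha O_\alpha^\dagger O_\alpha
 \label{eq:sos}
\end{equation}
for the Hamiltonian $H_V$ in that space. Two errors are then present. The
full configuration interaction (FCI) energy $E_V$ exceeds the continuum
energy $E$ by the basis error, and the certified value $E_{\rm c}$ falls
below $E_V$ by the SOS gap. Low et al.~\cite{low} showed that the square root
of this gap enters the cost of quantum phase estimation with spectral
amplification, and introduced spin-free generators $O_\alpha$ for this
purpose.

Bao, Wu, Ge, and Ye~\cite{bao} proved that the best spin-free bound is the
minimum of a convex quadratic function over the spectral box
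$0\preceq\Gamma\preceq I$, and computed it for more than ten thousand
orbitals. Their formula also makes the dependence on $V$ explicit, so that
the basis itself can be optimized. This leads to the question studied here:
\emph{how small can the spin-free SOS gap be in a basis whose FCI error is at
most $\eps$?} The competitors include Gaussians, natural orbitals, wavelets,
and orbitals designed specifically to reduce the gap.

Write $G^\star_{\rm F}(\eps)$ for the smallest gap in the Fock-space model of
Ref.~\cite{bao}, and $G^\star_\eta(\eps)$ for the smallest gap when shifts
that vanish on the $\eta$-electron sector are allowed. Let $n$ be the density
of electron pairs at zero separation in the ground state. We prove that
\begin{align}
 \lim_{\eps\to0}\eps^{2/3}G^\star_{\rm F}(\eps)
 &=\frac1{8\pi^3}\inf\left\{\int|\nabla u|^2:\ u\geq0,\
     \frac83\int\frac{n}{u^3}\leq1\right\},
 \label{eq:intro-F}\\
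 \lim_{\eps\to0}\eps^{1/3}G^\star_\eta(\eps)
 &=\frac{2\eta}{\pi}\left(\frac13\int n\right)^{1/3}.
 \label{eq:intro-eta}
\end{align}
Here $u$ vanishes at infinity, and an infimum over ground states is taken in
the degenerate case. When these constants are positive, the SOS bound tends
to $-\infty$ along every sequence of bases whose FCI energies converge to
$E$.

We establish three results:
\begin{enumerate}[leftmargin=*]
\item The lower bounds in \eqref{eq:intro-F} and \eqref{eq:intro-eta} for
arbitrary orbital spaces. A single local momentum scale, defined for any
sequence of bases, controls both the FCI error and the SOS gap.
\item A construction with $O(1/\eps)$ orbitals that approaches either
constant, together with the resolution profile that any optimal sequence
must have.
\item A lower bound of order $\eps^{-1/2}$ on the effective normalization of
spin-free spectral amplification, uniform over bases, number shifts,
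certificates, and block encodings.
\end{enumerate}

\paragraph{Relation to existing results.}
Low et al.~\cite{low} report an empirical gap growing like $N^{0.88}$ across
benchmark molecules with $N$ orbitals. Rubin, Low, and
DePrince~\cite{rubin} interpret symmetry shifts~\cite{bliss} as weighted SOS
constraints. The closest analytic result is due to Dutkiewicz et
al.~\cite{dutkiewicz}. They construct a plane-wave certificate whose
self-interaction term gives a gap $O(N^{1/3})$ and an effective normalization
$O(N^{1/2})$ in a fixed periodic cell. Berry et al.~\cite{berry} prove that
the plane-wave energy error is $O(1/N)$. Together these give an upper bound
with the exponent of \eqref{eq:intro-eta} for one periodic basis. We know of
no earlier lower bound on the optimized gap that is valid for all bases, or
any earlier form of \eqref{eq:intro-F}. The query lower bound of Somma and de
Wolf~\cite{somma} treats the SOS factor as a black box and leaves its gap as
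a parameter.

The role of the electron cusp in basis convergence is
classical~\cite{kato,hill}, as is its role in momentum
tails~\cite{kimball}. Sobolev~\cite{sobolev} and Fournais and
Sobolev~\cite{fournais} derive eigenvalue asymptotics for reduced operators
from the coalescence values of the wave function. Giner et al.~\cite{giner}
assign a position-dependent range parameter to a basis in their
density-functional correction. Our local momentum scale serves a similar
purpose and is defined by a simple form of the semiclassical-measure
construction~\cite{lionspaul}. The extraction of momentum tails from the
eigenvalue equation also appears in Ref.~\cite{berry}; here we need the
leading coefficient as well.

Section~\ref{sec:model} defines the two bounds. Section~\ref{sec:laws} states
the main theorem and the propositions behind it, and
Section~\ref{sec:consequences} gives its consequences. The appendices contain
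the proofs.

\section{Electronic Hamiltonian and the basis-dependent SOS bounds}
\label{sec:model}

\subsection{Continuum model and orbital spaces}
Fix $\eta\geq2$ electrons and finitely many nuclei of charges $Z_A>0$ at
positions $R_A\in\R^3$. In atomic units, without the nuclear repulsion
constant,
\begin{equation}
 H=-\tfrac12\Delta+W,\qquad
 W=\sum_{j}v(x_j)+\sum_{i<j}\frac1{|x_i-x_j|},\qquad
 v(x)=-\sum_A\frac{Z_A}{|x-R_A|}.
 \label{eq:H}
\end{equation}
Wave functions lie in $L^2(\R^{3\eta};\C^{2^\eta})$ and are antisymmetric
under simultaneous exchange of positions and spins. We assume throughout
that the bottom $E$ of the spectrum is an isolated eigenvalue of finite
multiplicity. This holds for neutral molecules and positive
ions~\cite{zhislin}. Ground states are normalized. The on-top pair density of
a ground state $\Psi$ is
\begin{equation}
 n_\Psi(x)=\binom\eta2\int|\Psi(x,x,x_3,\ldots,x_\eta)|^2\,dx_3\cdots dx_\eta .
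 \label{eq:ontop}
\end{equation}

We denote Sobolev spaces by $\So^s$, and set
$\dot\So^1=\{u\in L^6(\R^3):\nabla u\in L^2\}$ and
$\langle x\rangle=(1+|x|^2)^{1/2}$. An \emph{orbital space} is a subspace
$V\subset\So^1(\R^3)$ spanned by $N\geq\eta/2$ real orthonormal functions.
Its $L^2$-orthogonal projector is $P$. The FCI energy $E_V$ is the minimum of
the Rayleigh quotient of $H$ on $\bigwedge^\eta(V\otimes\C^2)$, and the basis
error is $\eps(V)=E_V-E\geq0$.

\subsection{The spectral-box objective in real space}
Let $E_{ij}=\sum_\sigma a_{i\sigma}^\dagger a_{j\sigma}$. In the spin-free
model, each $O_\alpha$ is a real linear combination of the $E_{ij}$ and $I$,
of annihilators of one spin, or of creators of one spin. Let $E_{\rm F}(V)$
be the largest $E_{\rm c}$ for which \eqref{eq:sos} holds on the whole Fock
space. We use the following result of Ref.~\cite[Theorems 3.2--3.4]{bao}.
Consider a Hamiltonian
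$\sum h_{ij}E_{ij}+\frac12\sum g_{ijkl}E_{ij}E_{kl}$ whose coefficients have
the symmetries of real-orbital integrals. A certificate exists if and only if
$g$ is positive semidefinite as a matrix on orbital pairs, and the best bound
is then the minimum of
\begin{equation}
 \phi(\Gamma)=2\sum_{ij}h_{ij}\Gamma_{ij}
       +2\sum_{ijkl}g_{ijkl}\Gamma_{ij}\Gamma_{kl}
 \qquad\text{over }0\preceq\Gamma\preceq I_N.
 \label{eq:qp}
\end{equation}

For $H_V$, the $g_{ijkl}$ are the Coulomb integrals and
$h_{ij}=t_{ij}-\frac12\sum_kg_{ikkj}$, where $t$ is the matrix of
$-\frac12\Delta+v$. Regard $\Gamma$ as an operator on $L^2(\R^3)$ with
density $\rho_\Gamma(x)=\Gamma(x,x)$. For a positive operator $M$, define the
quadratic form
\begin{equation}
 K_M=\frac1{2\pi^2}\int_{\R^3}e^{iq\cdot x}Me^{-iq\cdot x}\,\frac{dq}{|q|^2},
 \label{eq:K}
\end{equation}
whose kernel is $M(x,y)/|x-y|$. With
$D(\rho)=\iint\rho(x)\rho(y)|x-y|^{-1}dx\,dy$, we obtain
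\begin{equation}
 \boxed{\begin{aligned}
 E_{\rm F}(V)&=\min_{0\preceq\Gamma\preceq P}\phi(\Gamma),\\
 \phi(\Gamma)&=\Tr(-\Delta\Gamma)+2\int v\rho_\Gamma
       +2D(\rho_\Gamma)-\Tr(K_P\Gamma).
 \end{aligned}}
 \label{eq:real-space}
\end{equation}
The first three terms form the reduced Hartree--Fock
functional~\cite{solovej}. The last is an attraction produced by the basis.
Complex Hermitian $\Gamma$ may be admitted, because taking the real part
preserves feasibility and the objective.

A particle-number shift adds $(\hat N-\eta)(b+\sum\beta_{ij}E_{ij})$ to
$H_V$, where $\hat N=\sum E_{ii}$, $b\in\R$, and $\beta$ is real symmetric.
Let $E_\eta(V)$ be the supremum of the spin-free bounds over these shifts.

\begin{proposition}[Optimal number shift]
\label{prop:shift}
For every orbital space,
\[
 E_\eta(V)=\min\{\phi(\Gamma):0\preceq\Gamma\preceq P,\ 2\Tr\Gamma=\eta\}.
\]
\end{proposition}
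Appendix~\ref{app:shift} contains the short duality argument. The two SOS
gaps are
\[
 G_{\rm F}(V)=E_V-E_{\rm F}(V),\qquad G_\eta(V)=E_V-E_\eta(V),
\]
and they satisfy $G_{\rm F}\geq G_\eta\geq0$.

\section{Sharp laws for the smallest gap}
\label{sec:laws}

\subsection{Optimization over orbital spaces}
Let $G^\star_{\rm F}(\eps)$ and $G^\star_\eta(\eps)$ be the infima of the two
gaps over all orbital spaces with $\eps(V)\leq\eps$. The dimension is
unrestricted. For a ground state $\Psi$, define
\begin{align}
 C_{\rm F}(\Psi)&=\frac1{8\pi^3}\inf\left\{\|\nabla u\|^2:\
   0\leq u\in\dot\So^1,\ \frac83\int\frac{n_\Psi}{u^3}\leq1\right\},
 \label{eq:CF}\\
 C_\eta(\Psi)&=\frac\eta\pi\left(\frac83\int n_\Psi\right)^{1/3}.
 \label{eq:Ceta}
\end{align}
Quotients with numerator $n_\Psi$ are zero wherever $n_\Psi=0$. Let
$C_{\rm F}$ and $C_\eta$ be the infima of these quantities over all ground
states.

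\begin{theorem}[Accuracy--gap laws]
\label{thm:main}
The smallest gaps satisfy
\begin{equation}
 \boxed{\lim_{\eps\to0}\eps^{2/3}G^\star_{\rm F}(\eps)=C_{\rm F},\qquad
 \lim_{\eps\to0}\eps^{1/3}G^\star_\eta(\eps)=C_\eta.}
 \label{eq:main}
\end{equation}
Each constant is finite and is reached, to any fixed tolerance, by spaces of
dimension $O(1/\eps)$. Moreover,
\begin{equation}
 C_{\rm F}(\Psi)\geq\left(\frac3{128\pi^5}\right)^{1/3}\int n_\Psi^{2/3},
 \label{eq:explicit}
\end{equation}
and both constants are positive if $n_\Psi\not\equiv0$ for every ground
state.
\end{theorem}

The last condition always holds for two electrons, where the spatial ground
state is strictly positive. It fails for a fully spin-polarized ground state.
For helium, $\int n_\Psi\approx0.1063$~\cite{pekeris}, so
$C_\eta\approx0.418$. Appendix~\ref{app:main} deduces the theorem from the
three propositions below.

\subsection{The resolution of a sequence of bases}
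Call a sequence of pairs $(V,\Lambda)$ \emph{admissible} if
$\Lambda\to\infty$ and $\eps(V)\leq\Lambda^{-3}$. We suppress the sequence
index. To examine $V$ at momenta of order $\Lambda$, set
\[
 P_p=e^{i\Lambda p\cdot x}Pe^{-i\Lambda p\cdot x},\qquad p\in\R^3.
\]

\begin{proposition}[Resolution required by accuracy]
\label{prop:resolution}
Every admissible sequence has a subsequence with the following properties.
The FCI ground states converge in $\So^1$ to a ground state $\Psi$. There is a
measurable function $m:\R^6\to[0,1]$ such that
\begin{equation}
 \int w(p)P_p\,dp\ \longrightarrow\ \int w(p)m(x,p)\,dp
 \qquad\text{for all }w\in L^1(\R^3)
 \label{eq:symbol}
\end{equation}
in the weak operator topology, the limit acting by multiplication. The
\emph{resolution}
\begin{equation}
 k(x)=\frac1{4\pi}\int\frac{m(x,p)}{|p|^2}\,dp\in[0,\infty]
 \label{eq:k}
\end{equation}
satisfies
\begin{equation}
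 \frac83\int\frac{n_\Psi}{k^3}\leq1.
 \label{eq:accuracy}
\end{equation}
\end{proposition}

If $m(x,\cdot)$ is the indicator of a centered ball, then $k(x)$ is its
radius. Thus $\Lambda k(x)$ generalizes a local plane-wave cutoff. A general
$P$ does not commute with derivatives. The proof in
Appendix~\ref{app:resolution} avoids this difficulty by differentiating one
electron and projecting the others.

\subsection{Feasible points at the scale of the gap}
Let $\Omega$ be the set of points $x\notin\{R_A\}$ at which $n_\Psi(x)>0$.

\begin{proposition}[Gap forced by resolution]
\label{prop:gap}
Along a subsequence as in Proposition~\ref{prop:resolution}, with
$\Omega\neq\emptyset$,
\begin{align}
 \liminf\Lambda^{-2}G_{\rm F}(V)&\geq\frac1{8\pi^3}
 \inf\{\|\nabla u\|^2:0\leq u\in\dot\So^1,\ u\geq k\text{ a.e.\ on }\Omega\},
 \label{eq:gap-F}\\
 \liminf\Lambda^{-1}G_\eta(V)&\geq\frac\eta\pi\esssup_\Omega k.
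 \label{eq:gap-eta}
\end{align}
\end{proposition}

The two exponents have a simple interpretation. On slow electrons, the term
$-\Tr(K_P\Gamma)$ acts as a potential well of depth $\Lambda k(x)/\pi$. With
the particle number fixed, the electrons collect where the well is deepest.
In the Fock-space model, the well fills with a charge of order $\Lambda$
until Coulomb repulsion balances it.

The main issue in the proof is that this charge must be placed in $V$, with
occupations at most one and kinetic energy $o(\Lambda^2)$. The only
information about $V$ is the accuracy of one $\eta$-electron energy.
Appendix~\ref{app:gap} extracts the required orbitals from the cusp of the
FCI wave function at the intermediate momentum scale $\Lambda^{1/3}$.

\subsection{Bases with a prescribed resolution}
Call $u$ a \emph{regular profile} if $u=u_0+s\langle x\rangle^{-2}$ with
$0\leq u_0\in C_c^\infty(\R^3)$ and $s>0$.

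\begin{proposition}[Matching construction]
\label{prop:construction}
Fix a ground state $\Psi$, a regular profile $u$, and $\theta\in(0,1)$. For
all large $\Lambda$ there is an orbital space $V$ of dimension $O(\Lambda^3)$
such that
\begin{align}
 \limsup\Lambda^3\eps(V)&\leq(1+\theta)^{2\eta+3}\,\frac83\int\frac{n_\Psi}{u^3},
 \label{eq:up-error}\\
 \limsup\Lambda^{-2}G_{\rm F}(V)&\leq(1+\theta)^{10}\frac{\|\nabla u\|^2}{8\pi^3},
 \qquad
 \limsup\Lambda^{-1}G_\eta(V)\leq(1+\theta)^5\frac{\eta\|u\|_\infty}\pi.
 \label{eq:up-gap}
\end{align}
\end{proposition}

The spaces are built in Appendix~\ref{app:construction} from windowed plane
waves with cutoff $\Lambda u(x)$, multiplied by a factor that reproduces the
nuclear cusps.

\section{Optimal bases and spectral amplification}
\label{sec:consequences}
Equality in either law determines the resolution wherever electron pairs are
present.

\begin{corollary}[Optimal resolution]
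\label{cor:profile}
Suppose that $n_\Psi\not\equiv0$ for every ground state, and take a
subsequence as in Proposition~\ref{prop:resolution}. If
$\Lambda^{-2}G_{\rm F}(V)\to C_{\rm F}$, then $k$ agrees almost everywhere on
$\Omega$ with the unique minimizer of \eqref{eq:CF}. If
$\Lambda^{-1}G_\eta(V)\to C_\eta$, then $k=(\frac83\int n_\Psi)^{1/3}$ almost
everywhere on $\Omega$.
\end{corollary}

With a number shift, uniform resolution is therefore optimal. A basis that
resolves an atomic core more finely than the valence region at leading order
has a strictly larger constant.

Spectral amplification uses a block encoding of the factors in
\eqref{eq:sos}. Its normalization $\lambda_{\rm SOS}$ is at least the norm of
$\sum O_\alpha^\dagger O_\alpha$ on the $\eta$-electron sector. In
Refs.~\cite{low,dutkiewicz}, phase estimation with standard deviation
$\sigma_E$ is charged $\pi\lambda_{\rm eff}/(2\sigma_E)$ walk steps, where
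\begin{equation}
 \lambda_{\rm eff}=\sqrt{E_{\rm gap}(\lambda_{\rm SOS}-E_{\rm gap})},
 \qquad E_{\rm gap}=E_V-E_{\rm c}.
 \label{eq:leff}
\end{equation}

\begin{corollary}[Effective normalization in every basis]
\label{cor:amplification}
Suppose that $n_\Psi\not\equiv0$ for every ground state. There are
$c,\eps_0>0$, depending only on the molecule, with the following property. If
$\eps(V)\leq\eps\leq\eps_0$, then every spin-free certificate, with any
particle-number shift and any block encoding, has
$\lambda_{\rm eff}\geq c\,\eps^{-1/2}$.
\end{corollary}

For $\sigma_E=\eps$ the step count is thus at least of order $\eps^{-3/2}$.
This is the order obtained for periodic plane waves by combining
Refs.~\cite{dutkiewicz,berry}. Both corollaries are proved in
Appendix~\ref{app:corollaries}.

\section{Discussion}
The divergence is a property of the generating space. The Coulomb interaction
is itself a sum of squares of pair annihilators $a_{i\sigma}a_{j\tau}$.
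Admitting those generators and a number shift gives the bound
$\eta\inf\operatorname{spec}(-\frac12\Delta+v)$ in every basis. Spin-free
squares instead reproduce the interaction together with a self-interaction.
Removing the latter produces $K_P$, which grows precisely when the basis
resolves the cusp. At high accuracy, even this elementary pair certificate is
tighter than the best spin-free one.

The results concern a fixed molecule and exact Coulomb integrals. They give
no rate of convergence in \eqref{eq:main}, so they do not predict the gap in
a given small basis or active space. They also do not cover Hamiltonians
transformed to remove the cusp, or shifts by the total spin. A total-spin
shift breaks the coefficient symmetry assumed in \eqref{eq:qp}, and its
effect on the exponents is a separate question.

\section{Conclusion}
The spectral-box formulation allows the spin-free SOS gap to be optimized
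over all orbital bases of a given accuracy. The optimum grows as
$\eps^{-2/3}$ on Fock space and as $\eps^{-1/3}$ with a number shift, with
constants fixed by the on-top pair density. For a molecule with an electron
cusp, improving on these laws requires a change of generators, constraints,
or Hamiltonian.

\appendix

\section{Number shifts and the cusp expansion}
Constants $C$ may depend on the molecule and on fixed auxiliary functions,
but never on $V$ or $\Lambda$. We use the following standard facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item Hardy's inequality gives $\|W\Theta\|\leq C\|\Theta\|_{\So^1}$. Hence
$H$ has domain $\So^2$ and $H\succeq-\frac14\Delta-C$.
\item Ground states are continuous~\cite{kato} and decay exponentially in
$L^2$~\cite{combes}. With the eigenvalue equation, this gives
$\langle\mathbf x\rangle^s\Psi\in\So^2$ for every $s$, where
$\mathbf x=(x_1,\ldots,x_\eta)$.
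\item The Lieb--Thirring inequality gives
$\int\rho_\Gamma^{5/3}\leq C\Tr(-\Delta\Gamma)$ for
$0\preceq\Gamma\preceq I$~\cite{liebseiringer}. The
Hardy--Littlewood--Sobolev inequality makes $D$ continuous on $L^{6/5}$, and
Sobolev's inequality reads
$\|\nabla u\|^2\geq3(\pi/2)^{4/3}\|u\|_6^2$~\cite{liebloss}.
\end{enumerate}

\subsection{Proof of Proposition~\ref{prop:shift}}
\label{app:shift}
\begin{proof}
Since $\hat N$ commutes with each $E_{ij}$, the two-body coefficients of a
shift can be symmetrized, and \eqref{eq:qp} applies. If the shifted
Hamiltonian has a certificate, its best bound is the minimum over the box of
\[
 \phi(\Gamma)+(2\Tr\Gamma-\eta)\bigl(b+2\Tr(\beta\Gamma)\bigr).
\]
This is at most the minimum of $\phi$ subject to $2\Tr\Gamma=\eta$. For
$\beta=0$ the expression is convex in $\Gamma$ and affine in $b$, and the box
is compact. The minimax theorem shows that the supremum over $b$ equals the
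constrained minimum.
\end{proof}

\subsection{High-momentum expansion}
Write $y=(x_2,\ldots,x_\eta)$ and $\hh=L^2(\R^{3\eta-3};\C^{2^\eta})$. Let
$\widehat\Theta(q)\in\hh$ be the unitary Fourier transform in $x_1$, and let
$\mathcal F\Theta$ be the transform in all variables. For
$F\in\So^2(\R^3;\hh)$, Cauchy--Schwarz in Fourier space gives
\begin{equation}
 \|F(0)\|_{\hh}\leq C\|F\|^{1/4}\|\Delta F\|^{3/4}.
 \label{eq:trace}
\end{equation}
Applied to $F(r)=\Theta(X+r,y)$ with $X=R_A$ or $X=x_l$, this defines the
traces
\[
 \Theta_{R_A}(y)=\Theta(R_A,y),\qquad
 \Theta_l(y)=\Theta(x_l,y)\quad(2\leq l\leq\eta).
\]
In particular, (F2) implies $\langle x\rangle^sn_\Psi\in L^1$ for all $s$.
Put $\kappa=(2/\pi)^{1/2}$, so that
\begin{equation}
 \kappa^2\int_{|p|>a}|p|^{-6}\,dp=\frac8{3a^3}.
 \label{eq:eight-thirds}
\end{equation}

\begin{lemma}[Cusp expansion]
\label{lem:cusp}
Allow $Z_A\geq0$ in \eqref{eq:H}. Let $\Theta\in\So^2$, not necessarily
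antisymmetric, satisfy
$\mathcal N(\Theta):=\|\Theta\|_{\So^2}+\|H\Theta\|_{\So^1}<\infty$. Set
\[
 S_\Theta(q)=2\sum_AZ_Ae^{-iq\cdot R_A}\Theta_{R_A}
             -\sum_{l=2}^\eta e^{-iq\cdot x_l}\Theta_l .
\]
Then, as $t\to\infty$,
\begin{equation}
 \int_{|q|>t}|q|^2
 \bigl\|\widehat\Theta(q)-\kappa|q|^{-4}S_\Theta(q)\bigr\|^2dq=o(t^{-3}).
 \label{eq:cusp}
\end{equation}
Moreover, for all $t>0$ and $1\leq i,l\leq\eta$,
\begin{equation}
 \int_{|p_l|>t}(|p_i|^2+t^2)|\mathcal F\Theta|^2
 \leq C\mathcal N(\Theta)^2t^{-3}.
 \label{eq:tail}
\end{equation}
\end{lemma}

\begin{proof}
For $F\in\So^2(\R^3;\hh)$, put $f(r)=F(r)-e^{-|r|}F(0)$. Then $f(0)=0$ and
$\|f\|_{\So^2}\leq C\|F\|_{\So^2}$. The formula
$f(r)=\int_0^1r\cdot\nabla f(sr)\,ds$, scaling, and Hardy's inequality give
\[
 \bigl\||r|^{-2}f\bigr\|
 \leq\int_0^1s^{-1/2}ds\ \bigl\||r|^{-1}\nabla f\bigr\|\leq C\|f\|_{\So^2},
\]
first for smooth $f$ vanishing at zero and then by density. Thus
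$F/|r|=F(0)e^{-|r|}/|r|+f/|r|$, where the last term has $\So^1$ norm at most
$C\|F\|_{\So^2}$. The Fourier transform of $e^{-|r|}/|r|$ is
$\kappa/(1+|q|^2)$.

Apply this decomposition to each term of $W\Theta$ whose potential involves
$x_1$. The other potentials commute with $\nabla_1$, so their products with
$\Theta$ have an $x_1$-gradient in $L^2$ by Hardy's inequality. Transforming
$-\frac12\Delta\Theta=H\Theta-W\Theta$ therefore gives
\[
 \widehat\Theta(q)=2(|q|^2-\Delta_y)^{-1}\left[\frac\kappa{1+|q|^2}
 \Bigl(\sum_AZ_Ae^{-iq\cdot R_A}\Theta_{R_A}
 -\sum_le^{-iq\cdot x_l}\Theta_l\Bigr)+b(q)\right],
\]
with $\int|q|^2\|b(q)\|^2dq\leq C\mathcal N(\Theta)^2$. The resolvent has
norm at most $|q|^{-2}$, so $b$ contributes at most
$C\mathcal N(\Theta)^2t^{-4}$ to the integral in \eqref{eq:cusp}. As
$|q|\to\infty$,
\[
 2|q|^2(|q|^2-\Delta_y)^{-1}\to2,\qquad
 e^{iq\cdot x_l}\,2|q|^2(|q|^2-\Delta_y)^{-1}e^{-iq\cdot x_l}\to1
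\]
strongly, by dominated convergence of the Fourier multipliers. This proves
\eqref{eq:cusp}.

The same formula bounds $\int_{|p_1|>t}|p_1|^2|\mathcal F\Theta|^2$ by
$C\mathcal N(\Theta)^2t^{-3}$ for $t\geq1$, and the bound is trivial for
$t<1$. It holds for every electron by relabeling. Finally,
\[
 (|p_i|^2+t^2)\one_{|p_l|>t}
 \leq|p_i|^2\one_{|p_i|>t}+2|p_l|^2\one_{|p_l|>t}
\]
gives \eqref{eq:tail}.
\end{proof}

\section{Proofs of the lower bounds}

\subsection{Proof of Proposition~\ref{prop:resolution}}
\label{app:resolution}
\begin{proof}
\emph{The symbol.} The operator $\int wP_p\,dp$ has norm at most $\|w\|_1$.
By separability, along a subsequence it has a weak limit $M_w$ for every
$w\in L^1$. Conjugation by $e^{i\xi\cdot x}$ replaces $w$ by
$w(\cdot-\xi/\Lambda)$, which tends to $w$ in $L^1$. Hence $M_w$ commutes
with every $e^{i\xi\cdot x}$ and is a multiplication operator. The bilinear
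form $(\rho,w)\mapsto\int\rho M_w$ is bounded on $L^1\times L^1$, so it has a
kernel $m\in L^\infty(\R^6)$. Since $0\leq M_w\leq\int w$ for $w\geq0$, we
have $0\leq m\leq1$.

\emph{The FCI error vector.} Decompose a normalized FCI ground state as
\[
 \Psi_V=\Psi^\Lambda+\delta,
\]
where $\Psi^\Lambda$ is its projection onto the ground space of $H$. Then
$\langle\delta,(H-E)\delta\rangle=\eps(V)\leq\Lambda^{-3}$. Since $E$ is
isolated, (F1) gives
\begin{equation}
 \|\delta\|_{\So^1}\leq C\Lambda^{-3/2}.
 \label{eq:delta}
\end{equation}
The ground space is finite dimensional. After a further extraction,
$\Psi^\Lambda$ converges in $\So^2$ to a ground state $\Psi$.

Fix $a>0$ and split $\delta=\delta_<+\delta_>$ in Fourier space at
$|(p_1,\ldots,p_\eta)|=a\Lambda$. Both parts are antisymmetric, so
$\langle\delta_<,(H-E)\delta_<\rangle\geq0$. The terms of
$\langle\delta,(W-E)\delta\rangle$ containing $\delta_>$ are bounded by
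$C\|\delta_>\|\|\delta\|_{\So^1}\leq Ca^{-1}\Lambda^{-4}$. Therefore
$\frac12\Lambda^3\|\nabla\delta_>\|^2\leq1+o(1)$. By symmetry among the
electrons,
\begin{equation}
 \frac\eta2\Lambda^3\int_{|q|>a\Lambda}|q|^2\|\widehat\delta(q)\|^2dq\leq1+o(1).
 \label{eq:high}
\end{equation}

\emph{Projection of the other electrons.} Let $P^{(j)}$ act on $x_j$, and put
$Q^{(j)}=I-P^{(j)}$ and $Q=I-P^{(2)}\cdots P^{(\eta)}$. Since $Q\Psi_V=0$,
\[
 \|\widehat\delta(q)\|\geq\|Q\widehat\delta(q)\|=\|Q\widehat{\Psi^\Lambda}(q)\|.
\]
Apply \eqref{eq:tail} to $\Psi^\Lambda-\Psi$ and \eqref{eq:cusp} to $\Psi$.
With $q=\Lambda p$, inequality \eqref{eq:high} yields
\begin{equation}
 \frac\eta2\kappa^2\int_{|p|>a}|p|^{-6}\|QS_\Psi(\Lambda p)\|^2dp\leq1+o(1).
 \label{eq:QS}
\end{equation}

We have $\|Q^{(j)}\Psi\|\leq\|\Psi-\Psi_V\|\to0$. For $j\geq2$, the operator
$Q^{(j)}$ commutes with $\Delta_1$, and also with the substitution
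$x_1=x_l+r$ when $l\neq j$. Hence \eqref{eq:trace} gives
\[
 Q^{(j)}\Psi_{R_A}\to0,\qquad Q^{(j)}\Psi_l\to0\quad(j\neq l).
\]
Using $Q-Q^{(l)}=P^{(l)}(I-\prod_{j\neq1,l}P^{(j)})$, we obtain, uniformly in
$q$,
\[
 QS_\Psi(q)=-\sum_lQ^{(l)}e^{-iq\cdot x_l}\Psi_l+o(1).
\]
The inner product of the terms $l\neq j$ is at most
$\|Q^{(j)}\Psi_l\|\|\Psi_j\|$ in modulus, because $Q^{(j)}$ commutes with
$Q^{(l)}e^{-iq\cdot x_l}$. The $\eta-1$ terms have equal norms. Consequently,
\[
 \|QS_\Psi(\Lambda p)\|^2=(\eta-1)\langle\Psi_2,(I-P_p^{(2)})\Psi_2\rangle+o(1).
\]
The convergence \eqref{eq:symbol} persists after tensoring with an identity.
Use it in \eqref{eq:QS} and then let $a\downarrow0$ to get
\begin{equation}
 \kappa^2\iint n_\Psi(x)\frac{1-m(x,p)}{|p|^6}\,dp\,dx\leq1.
 \label{eq:phase-space}
\end{equation}

\emph{Rearrangement.} Fix $x$ with $0<k=k(x)<\infty$ and let
$m_0=\one_{|p|<k}$. Then $\int(m_0-m)|p|^{-2}dp=0$, while
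$(m_0-m)(|p|^{-6}-k^{-4}|p|^{-2})\geq0$ pointwise. By
\eqref{eq:eight-thirds},
\[
 \kappa^2\int\frac{1-m}{|p|^6}\,dp\geq\kappa^2\int\frac{1-m_0}{|p|^6}\,dp
 =\frac8{3k^3}.
\]
The resulting bound also holds for $k=0$, where $m=0$, and for $k=\infty$.
Inserting it in \eqref{eq:phase-space} proves \eqref{eq:accuracy}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:gap}}
\label{app:gap}
\begin{proof}
\emph{A class of amplitudes.} For $\omega\in C_c(\R^{3\eta-6};\C^{2^\eta})$,
let $T_\omega:\hh\to L^2(\R^3)$ take the inner product with $\omega$ in all
spins and in $x_3,\ldots,x_\eta$. When $\eta=2$, $\omega$ is a spin vector.
By (F2), the function $\psi_\omega=T_\omega\Psi_2$ is continuous, the set
$\Omega$ is open, and at each point of $\Omega$ some $\psi_\omega$ is
nonzero. Let $\mathcal A$ be the span of the products $\zeta\psi_\omega$ with
$\zeta\in C_c^\infty(\Omega)$.

A partition of unity writes any element of $C_c(\Omega)$ as a finite sum
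$\sum\zeta_i\psi_{\omega_i}$ with $\zeta_i\in C_c(\Omega)$. Mollifying the
$\zeta_i$ approximates it uniformly by elements of $\mathcal A$ supported in
a fixed compact set. Let $\mathcal S$ denote the bounded measurable functions
$\sigma\geq0$ that vanish outside a bounded subset of $\Omega$. It follows
that every $\sigma\in\mathcal S$ is a limit of functions $|g|^2$ with
$g\in\mathcal A$, in $L^1\cap L^{6/5}$ and almost everywhere.

\emph{Slow orbitals in $V$.} Fix $0\neq g\in\mathcal A$. Set
$t=M\Lambda^{1/3}$, with $M$ chosen below, and let $\nu$ be the uniform
probability measure on $t<|q|<2t$. We claim that there are $v_q\in V$ with
\begin{equation}
 \int\|v_q-e^{-iq\cdot x}g\|^2d\nu(q)=o(1),\qquad
 \int\|\nabla v_q\|^2d\nu(q)=O(t^2).
 \label{eq:vq}
\end{equation}
By linearity it suffices to take $g=\zeta\psi_\omega$. Let $\zeta$ act by
multiplication in $x_1$, and define
\[
 v_q=-\kappa^{-1}|q|^4\,T_\omega\widehat{\zeta\Psi_V}(q).
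\]
This function of $x_2$ belongs to $V$, because the operations applied to
$\Psi_V$ involve only the other variables. Write
$\Psi_V=\Psi+(\Psi^\Lambda-\Psi)+\delta$ and note that
$|q|^8d\nu\leq Ct^5dq$.

By \eqref{eq:delta}, the part $\delta$ contributes
$O(t^5\Lambda^{-3})=o(1)$ to both integrals in \eqref{eq:vq}.
Lemma~\ref{lem:cusp} applies to $\zeta\Psi$, since
\[
 H(\zeta\Psi)=E\zeta\Psi-\nabla\zeta\cdot\nabla_1\Psi
 -\tfrac12(\Delta\zeta)\Psi\in\So^1 .
\]
Likewise $\mathcal N(\zeta(\Psi^\Lambda-\Psi))\to0$. Inequality
\eqref{eq:tail} with $l=1$ and $i=2$ now proves the second estimate in
\eqref{eq:vq}. It also shows that $\Psi^\Lambda-\Psi$ contributes $o(1)$ to
the first.

The nuclear traces of $\zeta\Psi$ vanish. By \eqref{eq:cusp}, the remaining
part of $v_q$ equals
\[
 \sum_{l=2}^\eta T_\omega\bigl(e^{-iq\cdot x_l}\zeta(x_l)\Psi_l\bigr)
\]
up to $o(1)$ in $L^2(d\nu;L^2)$. The term $l=2$ is $e^{-iq\cdot x}g$. The
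other terms tend to zero in $L^2$ as $|q|\to\infty$, by the
Riemann--Lebesgue lemma and dominated convergence in $x_2$. This proves
\eqref{eq:vq}.

\emph{A point of the spectral box.} Define
\[
 \Gamma_0=\Lambda\int|e^{-iq\cdot x}g\rangle\langle e^{-iq\cdot x}g|\,d\nu,
 \qquad
 \Gamma_1=\Lambda\int|v_q\rangle\langle v_q|\,d\nu,
 \qquad
 \Gamma=\min(\Gamma_1,1),
\]
where the minimum is taken in the spectral sense. Then
$0\preceq\Gamma\preceq P$. Plancherel's theorem gives
$\|\Gamma_0\|\leq C\Lambda t^{-3}\|g\|_\infty^2$. Fix $M$ so large that
$\Gamma_0\preceq I$. By \eqref{eq:vq},
$\|\Gamma_1-\Gamma_0\|_1=o(\Lambda)$ in trace norm. If $\Pi_+$ is the
spectral projector of $\Gamma_1$ above one, then
\[
 \Tr(\Gamma_1-\Gamma)=\Tr\bigl(\Pi_+(\Gamma_1-I)\bigr)
 \leq\Tr\bigl(\Pi_+(\Gamma_1-\Gamma_0)\bigr)=o(\Lambda).
\]
Together with $\Gamma\preceq\Gamma_1$, this gives
\begin{equation}
 \|\Gamma-\Gamma_0\|_1=o(\Lambda),\qquad\Tr(-\Delta\Gamma)=O(\Lambda^{5/3}).
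 \label{eq:trial}
\end{equation}
Thus $\rho_\Gamma/\Lambda\to|g|^2$ in $L^1$. By (F3) the sequence is bounded
in $L^{5/3}$, so it converges in $L^{6/5}$, and
$\Lambda^{-2}D(\rho_\Gamma)\to D(|g|^2)$.

For $w(p)=|p|^{-2}\one_{|p|<b}$, equations \eqref{eq:K} and \eqref{eq:trial}
give
\[
 \frac{2\pi^2}{\Lambda^2}\Tr(K_P\Gamma)
 \geq\frac1\Lambda\int w(p)\Tr(P_p\Gamma)\,dp
 =\iint w(p-q/\Lambda)\langle g,P_pg\rangle\,dp\,d\nu(q)+o(1).
\]
Since $t/\Lambda\to0$, the translates of $w$ converge to $w$ in $L^1$,
uniformly on the support of $\nu$. Apply \eqref{eq:symbol} and let
$b\to\infty$:
\begin{equation}
 \liminf\Lambda^{-2}\Tr(K_P\Gamma)\geq\frac2\pi\int k|g|^2.
 \label{eq:exchange-limit}
\end{equation}

\emph{Fixed particle number.} For large $\Lambda$, the matrix
$\eta\Gamma/(2\Tr\Gamma)$ is feasible in Proposition~\ref{prop:shift}. Its
kinetic energy is $O(\Lambda^{2/3})$, its Coulomb energy is $O(1)$, and its
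nuclear energy is negative. Since $E_V$ is bounded,
\eqref{eq:exchange-limit} gives
\[
 \liminf\Lambda^{-1}G_\eta(V)\geq\frac\eta\pi\,\frac{\int k|g|^2}{\int|g|^2}.
\]
By Fatou's lemma, $|g|^2$ may be replaced by any nonzero
$\sigma\in\mathcal S$. This proves \eqref{eq:gap-eta}.

\emph{Free particle number.} Let $c=\liminf\Lambda^{-2}G_{\rm F}(V)$, which
we may assume finite. Using $\Gamma$ itself in \eqref{eq:real-space}, and
again applying Fatou's lemma, we obtain
\begin{equation}
 \frac2\pi\int k\sigma-2D(\sigma)\leq c\qquad(\sigma\in\mathcal S).
 \label{eq:dual}
\end{equation}
Set $k_j=\min(k,j)\one_{\Omega\cap\{|x|<j\}}$. Let $u_j$ minimize the convex,
coercive, lower semicontinuous functional
\[
 \frac{\|\nabla u\|^2}{8\pi^3}+\frac j2\|(k_j-u)_+\|^2
\]
on $\dot\So^1$. Taking the positive part does not increase it, so we may take
$u_j\geq0$. Hence $\sigma_j=\frac{\pi j}2(k_j-u_j)_+$ belongs to
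$\mathcal S$. The Euler--Lagrange equation is $-\Delta u_j=8\pi^2\sigma_j$,
so $u_j=2\pi\,\sigma_j*|x|^{-1}$ and
\[
 \frac2\pi\int u_j\sigma_j=4D(\sigma_j)=\frac{\|\nabla u_j\|^2}{4\pi^3}.
\]
Substitution in \eqref{eq:dual}, with $k\geq k_j$, yields
\[
 j\|(k_j-u_j)_+\|^2+\frac{\|\nabla u_j\|^2}{8\pi^3}\leq c.
\]
A subsequence of $u_j$ converges weakly in $\dot\So^1$ and strongly in
$L^2_{\rm loc}$. Its limit $u\geq0$ satisfies $\|\nabla u\|^2\leq8\pi^3c$ and
$u\geq k_i$ for every $i$. This proves \eqref{eq:gap-F}. It also shows that
such a $u$ exists whenever $c$ is finite.
\end{proof}

\section{Proof of Proposition~\ref{prop:construction}}
\label{app:construction}

\subsection{Definition of the orbital space}
The function $\log u$ is Lipschitz. Choose $\ell\in(0,1)$ such that
$u(z')\leq(1+\theta)u(z)$ whenever $|z-z'|\leq2\ell$. Take a real
$\chi\in C_c^\infty(\{|x|<\ell\})$ with $\int\chi^2=1$, and put
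$\chi_z=\chi(\cdot-z)$. Define the Fourier projectors
\[
 \Pi_z=\one_{|z|\leq\Lambda^{1/4}}\,\one\bigl(|{-i\nabla}|\leq\Lambda u(z)\bigr),
 \qquad
 \Pi_z^+=\one\bigl(|{-i\nabla}|\leq(1+\theta)^2\Lambda u(z)\bigr),
\]
and the operators
\[
 B=\int\chi_z\Pi_z\chi_z\,dz,\qquad B^+=\int\chi_z\Pi_z^+\chi_z\,dz.
\]
Both have real kernels and lie between $0$ and $I$. Their traces are
$O(\Lambda^3)$, because $u\in L^3$.

We treat the nuclear cusps with a one-body factor, as is customary in
regularity theory~\cite{hhs}. Let
\[
 f(x)=\sum_A\frac{Z_A}\mu e^{-\mu|x-R_A|},\qquad J=e^f,
\]
with $\mu$ fixed so large that $1\leq J\leq1+\theta$. Set
\[
 \tau=\Lambda^{-10},\qquad P_0=\one(B>\tau),\qquad V=J\operatorname{range}(P_0).
\]
The identity $\chi_z\partial h=\partial(\chi_zh)-(\partial\chi_z)h$ gives
$\langle\partial h,B\partial h\rangle\leq C\Lambda^2\|h\|^2$. By duality,
$B^{1/2}$ maps $L^2$ to $\So^1$ with norm $O(\Lambda)$. Thus $V$ is a
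finite-dimensional subspace of $\So^1$ spanned by real functions, and
\begin{equation}
 \|B\|_{L^2\to\So^1}+\|P_0B\|_{L^2\to\So^1}\leq C\Lambda,\qquad
 \|B-P_0B\|_{L^2\to\So^1}\leq C\Lambda\tau^{1/2}.
 \label{eq:truncation}
\end{equation}

We next compare $P_0$ with $B^+$. In
\[
 (I-B^+)B=\iint\chi_z(I-\Pi^+_z)\chi_z\chi_{z'}\Pi_{z'}\chi_{z'}\,dz\,dz',
\]
only $|z'|\leq\Lambda^{1/4}$ and $|z-z'|\leq2\ell$ contribute. There the two
momentum cutoffs differ by at least $\theta\Lambda u(z)\geq c\Lambda^{1/2}$.
The Fourier transforms of $\chi_z\chi_{z'}$ decay faster than any power,
uniformly in $z,z'$. Young's inequality therefore gives
$\|(I-B^+)B\|=O(\Lambda^{-r})$ for every $r$. Since
$\operatorname{rank}P_0\leq\tau^{-1}\Tr B$ and
$\|(I-B^+)P_0\|\leq\tau^{-1}\|(I-B^+)B\|$, the positive operator
\[
 X=(1+\theta^{-1})(I-B^+)P_0(I-B^+)
\]
has trace $o(1)$. Cauchy--Schwarz gives
\begin{equation}
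 P_0\preceq(1+\theta)B^+P_0B^++X\preceq(1+\theta)B^++X.
 \label{eq:P0}
\end{equation}
Taking the trace shows that $\dim V=O(\Lambda^3)$.

\subsection{The basis error}
Write $\Psi=J^{\otimes\eta}\Xi$, and let $H_0$ be \eqref{eq:H} with all
nuclear charges zero. Then
\[
 H_0\Xi=E\Xi+\sum_j\bigl[\nabla f(x_j)\cdot\nabla_j\Xi+b(x_j)\Xi\bigr],
 \qquad b=\tfrac12\Delta f-v+\tfrac12|\nabla f|^2 .
\]
With $r_A=|x-R_A|$, the function
\[
 \tfrac12\Delta f-v=\sum_AZ_A
 \left[\frac\mu2e^{-\mu r_A}+\frac{1-e^{-\mu r_A}}{r_A}\right]
\]
is bounded and Lipschitz. Also $\nabla f$ is bounded and
$|\nabla^2f|\leq C\sum_Ar_A^{-1}$. Hardy's inequality and (F2) give
$\langle\mathbf x\rangle^r\Xi\in\So^2$ and
$\langle\mathbf x\rangle^rH_0\Xi\in\So^1$ for all $r$.

For $\bz=(z_1,\ldots,z_\eta)$, let $\chi_\bz=\prod_j\chi_{z_j}(x_j)$,
$\Pi_\bz=\bigotimes_j\Pi_{z_j}$, and $\Theta^\bz=\chi_\bz\Xi$.
Lemma~\ref{lem:cusp} applies to $\Theta^\bz$ with the operator $H_0$, and the
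weighted estimates give
\begin{equation}
 \int\langle\bz\rangle^{20}\mathcal N(\Theta^\bz)^2d\bz<\infty.
 \label{eq:integrable}
\end{equation}
Define
\[
 I_1(\bz)=\|(I-\Pi_\bz)\nabla_1\Theta^\bz\|^2,\qquad
 I_0(\bz)=\|(I-\Pi_\bz)\Theta^\bz\|^2.
\]
These quantities satisfy
\begin{equation}
 \Lambda^3I_1(\bz)+\Lambda^5I_0(\bz)
 \leq C\langle\bz\rangle^{20}\mathcal N(\Theta^\bz)^2.
 \label{eq:domination}
\end{equation}
If all $|z_l|\leq\Lambda^{1/4}$, this follows from \eqref{eq:tail} and
$u\geq s\langle x\rangle^{-2}$. Otherwise it follows from
$\Lambda\leq\langle\bz\rangle^4$.

Fix $\bz$, write $u_l=u(z_l)$, and take $0<a<\min_lu_l$. For large $\Lambda$,
the operator $I-\Pi_\bz$ projects onto the set where $|p_l|>\Lambda u_l$ for
some $l$. By \eqref{eq:tail}, the region $|p_1|\leq a\Lambda$ contributes at
most $C_\bz a^2$ to $\Lambda^3I_1$. In the complementary region, use
\eqref{eq:cusp} and set $p_1=\Lambda p$.

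The term $e^{-i\Lambda p\cdot x_l}\Theta^\bz_l$ has a fixed momentum
distribution translated by $-\Lambda p$ in the variable $l$. For
$|p|\notin\{u_1,\ldots,u_\eta\}$, the projector therefore acts on it as the
scalar $\one_{|p|>\min(u_1,u_l)}$, up to $o(1)$ in $\hh$. Terms with
different $l$ become orthogonal by the Riemann--Lebesgue lemma. Dominated
convergence in $p$, identity \eqref{eq:eight-thirds}, and the limit
$a\downarrow0$ give
\[
 \lim\Lambda^3I_1(\bz)=\frac83\sum_{l=2}^\eta
 \frac{\|\Theta^\bz_l\|^2}{\min(u_1,u_l)^3}.
\]
On the support of $\Theta^\bz_l$, we have
$\min(u_1,u_l)\geq u(x_l)/(1+\theta)$. Moreover,
$\int|\Theta^\bz_l|^2d\bz=|\Xi_l|^2\leq|\Psi_l|^2$. By \eqref{eq:integrable}
and \eqref{eq:domination},
\begin{equation}
 \limsup\frac\eta2\Lambda^3\int I_1\,d\bz
 \leq(1+\theta)^3\,\frac83\int\frac{n_\Psi}{u^3},\qquad
 \int I_0\,d\bz=O(\Lambda^{-5}).
 \label{eq:integrated}
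\end{equation}

Now consider
\[
 \delta_0=(I-B^{\otimes\eta})\Xi=\int\chi_\bz(I-\Pi_\bz)\Theta^\bz\,d\bz.
\]
Since $\int\chi_\bz^2\,d\bz=1$ and
$\int|\nabla_1\chi_\bz|^2d\bz=\|\nabla\chi\|^2$, Cauchy--Schwarz gives
\[
 \|\delta_0\|=O(\Lambda^{-5/2}),\qquad
 \|\nabla_1\delta_0\|\leq\Bigl(\int I_1\,d\bz\Bigr)^{1/2}+O(\Lambda^{-5/2}).
\]
The trial function $\Phi=(JP_0B)^{\otimes\eta}\Xi$ lies in
$\bigwedge^\eta(V\otimes\C^2)$. By telescoping, \eqref{eq:truncation}, and
$\|B-P_0B\|\leq\tau$, the difference $\delta=\Psi-\Phi$ equals
$J^{\otimes\eta}\delta_0$ up to $O(\Lambda^{-4})$ in $\So^1$. In particular
$\|\Phi\|\to1$, so $\dim V\geq\eta/2$ for large $\Lambda$. The variational
principle and (F1) give
\[
 \eps(V)\|\Phi\|^2\leq\langle\delta,(H-E)\delta\rangle
 \leq\frac\eta2\|\nabla_1\delta\|^2+C\|\delta\|\|\delta\|_{\So^1}
 \leq(1+\theta)^{2\eta}\frac\eta2\int I_1\,d\bz+O(\Lambda^{-4}).
\]
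Together with \eqref{eq:integrated}, this proves \eqref{eq:up-error}.

\subsection{The two gaps}
Since $J\geq1$, the projector onto $V$ satisfies
\[
 P=JP_0(P_0J^2P_0)^{-1}P_0J\preceq JP_0J,
\]
where the inverse is taken on the range of $P_0$. By \eqref{eq:K}, the map
$M\mapsto K_M$ preserves order and commutes with conjugation by
multiplication operators. For $M=\one(|{-i\nabla}|\leq t)$, the operator
$K_M$ is the Fourier multiplier
\[
 \frac1{2\pi^2}\int_{|q-p|\leq t}\frac{dq}{|q|^2}\leq\frac{2t}\pi,
\]
because the integral is largest for the centered ball. Put
$\tilde u=\chi^2*u$ and $\Lambda'=(1+\theta)^5\Lambda$. Then \eqref{eq:P0}
implies
\begin{equation}
 K_P\preceq\frac{2\Lambda'}\pi\tilde u+K_{JXJ}.
 \label{eq:K-upper}
\end{equation}

Let $0\preceq\Gamma\preceq P$, and abbreviate $T=\Tr(-\Delta\Gamma)$,
$D=D(\rho_\Gamma)$, and $U=\sup(\rho_\Gamma*|x|^{-1})$. Split
$|x|^{-1}=(|x|^{-1}-1)_+ +\min(1,|x|^{-1})$. The first part lies in
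$L^{5/2}$. The second is the potential of the uniform unit charge on the unit
sphere. H\"older's inequality, (F3), and Cauchy--Schwarz for the Coulomb form
give
\[
 U\leq CT^{3/5}+D^{1/2}.
\]
Positive kernels satisfy $|M(x,y)|^2\leq\rho_M(x)\rho_M(y)$, so
\[
 \Tr(K_{JXJ}\Gamma)\leq
 \iint\frac{\rho_{JXJ}(x)\rho_\Gamma(y)}{|x-y|}\,dx\,dy\leq U\Tr(JXJ).
\]
The nuclear term in \eqref{eq:real-space} is also at least $-CU$. Since
$T-CT^{3/5}$ is bounded below, \eqref{eq:K-upper} yields
\begin{equation}
 \phi(\Gamma)\geq2D-CD^{1/2}-C-\frac{2\Lambda'}\pi\int\tilde u\rho_\Gamma .
 \label{eq:phi-lower}
\end{equation}

If $2\Tr\Gamma=\eta$, the right-hand side is at least
$-\Lambda'\eta\|u\|_\infty/\pi-C$. For unrestricted $\Gamma$, Poisson's
equation and $\|\nabla\tilde u\|\leq\|\nabla u\|$ give
$\int\tilde u\rho_\Gamma\leq(4\pi)^{-1/2}\|\nabla u\|D^{1/2}$. Minimizing
\eqref{eq:phi-lower} over $D^{1/2}$ then gives
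\[
 \phi(\Gamma)\geq-\frac18\bigl(\pi^{-3/2}\Lambda'\|\nabla u\|+C\bigr)^2-C.
\]
As $E_V$ is bounded, these two estimates prove \eqref{eq:up-gap}.\qed

\section{Proofs of the main theorem and its corollaries}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}
\begin{proof}
Take any sequence with $\eps(V)\leq\eps\to0$ and put $\Lambda=\eps^{-1/3}$.
Pass to a subsequence realizing the lower limit of the scaled gap under
consideration, and then apply Proposition~\ref{prop:resolution}. If
$n_\Psi\equiv0$, both constants vanish and the lower bounds are trivial.
Otherwise, \eqref{eq:accuracy} shows that every $u$ admitted in
\eqref{eq:gap-F} is feasible for \eqref{eq:CF}. It also gives
$\esssup_\Omega k\geq(\frac83\int n_\Psi)^{1/3}$.
Proposition~\ref{prop:gap} now proves both lower bounds in \eqref{eq:main}.

For the upper bounds, fix a ground state $\Psi$ and recall that
$\langle x\rangle^6n_\Psi\in L^1$. In particular, a large multiple of
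$\langle x\rangle^{-2}$ is feasible for \eqref{eq:CF}, and both constants are
finite. Given any feasible $u$, the function $u+s\langle x\rangle^{-2}$
satisfies the constraint strictly. Approximate $u$ in $\dot\So^1$ and almost
everywhere by nonnegative functions in $C_c^\infty$, and then let
$s\downarrow0$. By dominated convergence, this produces regular profiles that
satisfy the constraint strictly and whose Dirichlet integrals approach that
of $u$.

For the shifted bound, take $c>(\frac83\int n_\Psi)^{1/3}$ and $s>0$. Choose
$u_0\in C_c^\infty$ with $0\leq u_0\leq c$ and $u_0=c$ on a large ball. By
dominated convergence, $u_0+s\langle x\rangle^{-2}$ satisfies the constraint
strictly once the ball is large enough. Its supremum is at most $c+s$.

In either case, apply Proposition~\ref{prop:construction} with $\theta$ so
small that the right-hand side of \eqref{eq:up-error} is less than one. With
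$\Lambda=\eps^{-1/3}$, the resulting spaces have dimension $O(1/\eps)$ and
error at most $\eps$ for all small $\eps$. Letting $\theta\downarrow0$ in
\eqref{eq:up-gap} and optimizing over the profile and $\Psi$ proves
\eqref{eq:main}.

Finally, for feasible $u$, H\"older's inequality gives
\[
 \int n_\Psi^{2/3}\leq\Bigl(\int n_\Psi u^{-3}\Bigr)^{2/3}\|u\|_6^2
 \leq(3/8)^{2/3}\|u\|_6^2 .
\]
Sobolev's inequality then gives \eqref{eq:explicit}. The ground states form a
compact set, on which $\Psi\mapsto n_\Psi\in L^1$ is continuous by
\eqref{eq:trace}. Thus $\int n_\Psi$ is continuous and $\int n_\Psi^{2/3}$ is
lower semicontinuous. Their minima are positive if no $n_\Psi$ vanishes
identically.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:profile} and~\ref{cor:amplification}}
\label{app:corollaries}
\begin{proof}[Proof of Corollary~\ref{cor:profile}]
In the first case, Appendix~\ref{app:gap} supplies $u\geq k$ on $\Omega$ with
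$\|\nabla u\|^2\leq8\pi^3C_{\rm F}$. By \eqref{eq:accuracy}, this $u$ is
feasible for \eqref{eq:CF} and hence minimizes it. The minimizer is unique,
since the objective is strictly convex and the feasible set is convex. It
saturates the constraint, since otherwise it could be scaled down. Thus
\[
 \frac38=\int n_\Psi u^{-3}\leq\int n_\Psi k^{-3}\leq\frac38,
\]
which forces $k=u$ almost everywhere on $\Omega$. In the second case,
\eqref{eq:gap-eta} gives $k\leq(\frac83\int n_\Psi)^{1/3}$ almost everywhere
on $\Omega$, and \eqref{eq:accuracy} forces equality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:amplification}]
Let $L(V)$ be the maximum of $\|\nabla\psi\|$ over unit vectors $\psi\in V$.
For $h\in C_c^\infty$, integration by parts gives
\[
 \|Pe^{-iq\cdot x}h\|\leq\frac{L(V)\|h\|+\|\nabla h\|}{|q|}.
\]
If $L(V)/\Lambda\to0$ along an admissible sequence, then $P_p\to0$ strongly
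for every $p\neq0$. This gives $m=0$ and $k=0$, contradicting
\eqref{eq:accuracy}. Hence $L(V)\geq c\,\eps^{-1/3}$ whenever
$\eps(V)\leq\eps$ and $\eps$ is small.

Let $E_{\max}$ be the largest $\eta$-electron eigenvalue of $H_V$. Applying
(F1) to a Slater determinant containing a maximizer of $L(V)$ gives
$E_{\max}\geq L(V)^2/4-C$. A number shift vanishes on this sector, so
$\lambda_{\rm SOS}\geq E_{\max}-E_{\rm c}$. Also
$E_{\rm gap}\geq G_\eta(V)$. Theorem~\ref{thm:main} and \eqref{eq:leff} now
give, for small $\eps$,
\[
 \lambda_{\rm eff}^2\geq G_\eta(V)\,(E_{\max}-E_V)
 \geq c'\,\eps^{-1/3}\eps^{-2/3}.\qedhere
\]
\end{proof}

\end{document}
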